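# Pareto-Improving Pricing With Uncertain Demand: When 3 Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Dworczak (2026) show that three priority tiers can make every agent better off than equal service does, provided that the designer knows the distribution of willingness to pay. We ask how many tiers are needed when qualities and prices are posted first, and the menu must be deliverable and avoid a deficit under every distribution in a given family. We keep their assumptions on the technology and allow quality to be withheld. For a compact convex family, a strictly Pareto-improving menu exists if and only if every pair of members admits one with three tiers. For $k$ distributions, $\max\{3,k+1\}$ tiers suffice whenever any finite menu does, and this bound is sharp. If the designer knows only a bounded range, the mean $\mu$, and the standard deviation $\sigma$, the minimum number of tiers is asymptotic to $4\pi\mu/\sigma$ as $\sigma\to0$.

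*JEL classification:* D82, D47, D63

*Keywords:* Pareto improvements, priority pricing, robust mechanism design, menu size

## 1 Introduction

Priority is often sold from a published schedule. A passport agency announces processing times and fees. A housing authority lists apartment sizes and rents. The schedule is fixed before anyone knows how many applicants will choose each option, and it may have to apply in many offices and seasons.

Kang and Dworczak (2026) show that such a schedule need not create losers. Two tiers cannot make everyone better off than equal service, but three can: some agents pay for higher quality, some are paid to accept lower quality, and the rest keep their quality and receive a rebate. The prices in this design are computed from the distribution of willingness to pay. If the distribution turns out to be different, too many agents may claim the high quality, which cannot then be delivered, or too many may claim the compensation, which cannot then be financed.

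This paper asks what becomes of the number three when one menu must work for several distributions. We call a menu a *robust improvement* for a family of distributions if every agent strictly prefers it to equal service and, under each distribution in the family, it is deliverable and runs no deficit. We maintain Kang and Dworczak's randomization and smoothness axioms, and we let the designer withhold quality. We prove three results.

First, three tiers remain the right *test*. For a compact convex family, a robust improvement exists if and only if every pair of members admits a three-tier one. The only obstruction is a pair ranked by an explicit strengthening of first-order stochastic dominance.

Second, three tiers need not be enough to *implement* the improvement. With $k$ possible distributions, $\max\{3,k+1\}$ tiers suffice whenever any finite menu does, and some families require that many. Three tiers therefore survive two demand states but not three.

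Third, suppose that the designer knows a bounded range of types, their mean $\mu$, and their standard deviation $\sigma>0$. A robust improvement then always exists. As $\sigma\to0$ with the range and mean fixed, the minimum number of tiers is
$$(4\pi+o(1))\,\frac{\mu}{\sigma}.$$
Knowing any fixed number of further standardized moments leaves this order of growth unchanged. By contrast, three tiers suffice for a designer who knows two quantiles.

For intuition, consider a menu with a continuum of tiers that changes type $r$'s quality in proportion to $r-\mu$. These changes average to zero under every distribution with mean $\mu$, and they earn revenue proportional to the variance. A finite menu must round quality down to remain deliverable. Rounding loses revenue at a rate of about $\mu$, and the only source of funds is a margin of order $\sigma^2$. Tiers near the mean must therefore have width of order $\sigma^2/\mu$, and about $\mu/\sigma$ of them are needed to cover one standard deviation.

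The rest of this section discusses related work. Section 2 sets out the model, Section 3 states and proves the main results, Section 4 applies them, and Section 5 concludes.

### 1.1 Related Literature

The closest paper is Kang and Dworczak (2026). We use their framework, and their three-tier theorem is our case $k=1$. Our reduction to a linear problem adapts the proof of their Lemma 1. Other work on Pareto-improving priority or congestion pricing includes Chao and Wilson (1987), Gershkov and Schweinzer (2010), Guo and Yang (2010), and Hall (2018). To our knowledge, this literature has not asked how many tiers are needed for one menu to work across distributions.

A second literature studies the value of small menus. Wilson (1989) shows that, with a known distribution, the efficiency loss from offering $n$ priority classes is of order $1/n^2$. Carrasco et al. (2018) study a seller who knows only moments. Wang (2025) and van Eck, Kleer, and van Leeuwaarden (2026) restrict such a seller to finite menus. The latter paper solves the mean–variance case and finds a revenue gap of order $1/n$. In these papers, a larger menu raises an objective that a small menu already approximates. In ours, capacity and budget constraints must both hold under every distribution, and a menu that is too small yields no robust improvement at all.

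Our pairwise test resembles the result of Bierbrauer, Boyer, and Hansen (2023) that two-bracket reforms detect whether a tax system can be Pareto-improved. We also borrow three classical ideas. The continuum menu above is a quadratic scoring rule, viewed as a schedule of trades as in Savage (1971). The bound for $k$ distributions uses the idea behind Fenchel's (1929) refinement of Carathéodory's theorem for connected sets. The lower bound for moments starts from the duality of Isii (1962). We prove the versions that we need.

## 2 Framework

### 2.1 Setup

A unit mass of agents have private types $r\in I=[\underline r,\bar r]\subset\mathbb R_+$. Type $r$ obtains utility $rQ-p$ from expected quality $Q\in[0,1]$ and payment $p$. Throughout, a *type distribution* has a positive continuous density on $I$. The designer knows only that the type distribution belongs to a nonempty family $\mathcal G$.

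The technology is a set $\mathcal F$ of feasible distributions of quality. Let $Q_0=\sup_{F\in\mathcal F}\mathbf E_F[Q]$. Under the *equity benchmark*, which we assume is feasible, everyone receives $Q_0$ and pays nothing. We maintain two of Kang and Dworczak's axioms.

**Axiom 1 (Randomization).** *Every mean-preserving contraction of a member of $\mathcal F$ belongs to $\mathcal F$.*

**Axiom 2 (Smoothness).** *For each $\varepsilon>0$, some $F\in\mathcal F$ satisfies $\mathbf E_F[(Q-Q_0)_+]>0$ and $Q_0-\mathbf E_F[Q]\le\varepsilon\,\mathbf E_F[(Q-Q_0)_+]$.*

They verify both axioms for lane pricing, waiting lines, and public provision. Our results hold whether or not their remaining axiom, friction, is satisfied.

We add that the designer can withhold quality, for instance by delaying a finished application. Accordingly, a quality distribution is *deliverable* if some member of $\mathcal F$ weakly first-order stochastically dominates it.

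### 2.2 Robust Improvements

A *menu* is a finite list of quality–price pairs, from which each agent picks a favorite. Its *tiers* are the pairs chosen by a positive mass of types. Neither individual choices nor the number of tiers depends on the type distribution.

**Definition 1.** A menu is a *robust improvement* for $\mathcal G$ if every type strictly prefers it to the equity benchmark and, under every $G\in\mathcal G$, the chosen qualities are deliverable and revenue is nonnegative.

Any surplus can be returned as a lump sum, which only helps agents. When $\mathcal G$ is a singleton, this gives a strict Pareto improvement in the sense of Kang and Dworczak.

**Example.** An agency divides its staff among lines and publishes a waiting time and a fee for each. The same schedule applies in $k$ offices, whose clients differ in their values of time. Each office must meet the published times with its own staff and cover its own rebates.

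### 2.3 Trade Schedules

Write $x(r)=Q(r)-Q_0$. Incentive compatibility makes $x$ a nondecreasing step function, which we take to be right-continuous. The payment $p$ is a step function that jumps by $tw$ wherever $x$ jumps by $w$ at an interior *threshold* $t$, and is otherwise constant. We call any such pair $(x,p)$ a *schedule*, without restricting the range of $x$. The gain over the benchmark,
$$u(r)=rx(r)-p(r),$$
is continuous and convex. A schedule is *admissible* for $\mathcal G$ if
$$u>0\text{ on }I\qquad\text{and}\qquad \mathbf E_G[x]\le0\le\mathbf E_G[p]\ \text{ for all }G\in\mathcal G. \tag{A}$$

**Lemma 1.** *There is an $n$-tier robust improvement for $\mathcal G$ if and only if there is an $n$-tier admissible schedule.*

The proof, in Appendix A.1, scales the schedule down until any loss in average quality is covered. The lemma shows that the required number of tiers depends on the designer's information but not on the technology.

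At least three tiers are always needed, as in Kang and Dworczak. If $t$ is the only threshold, or any type when there is none, then $p-tx$ equals the negative constant $-u(t)$. But (A) gives $p-tx$ a nonnegative expectation.

## 3 Main Results

### 3.1 Statement and Discussion of Main Results

We begin with existence. Say that $H$ *price-dominates* $G$ if there is $\lambda>0$ such that
$$\lambda H(t)\le tG(t)\quad\text{and}\quad t[1-G(t)]\le\lambda[1-H(t)]\qquad\text{for all }t\in I. \tag{D}$$
This implies $H\le G$, so it strengthens first-order stochastic dominance. Suppose that money is counted under $G$, while quality is counted under $H$ and valued at $\lambda$. Then (D) says that the designer cannot profit from buying or selling quality at any price $t$.

**Theorem 1.** *Let $\mathcal G$ be convex and compact in the topology of weak convergence. The following are equivalent:*

1. *There is a robust improvement for $\mathcal G$.*
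2. *Every pair $\{G,H\}\subseteq\mathcal G$ has a three-tier robust improvement.*
3. *No member of $\mathcal G$ price-dominates a member of $\mathcal G$.*

Condition (A) is linear in $G$, so the theorem applies to a finite family through its convex hull. It also yields a simple sufficient condition: types should vary enough within states, relative to how much their mean varies across states.

**Corollary 1.** *Let $\mathcal G$ be finite, or convex and compact. If $\min_{\mathcal G}\mathbf E_G[r^2]>(\max_{\mathcal G}\mathbf E_G[r])^2$, there is a robust improvement.*

The three-tier menus in Theorem 1 vary with the pair. Our second result counts the tiers in a single menu that serves the whole family.

**Theorem 2.** *If a family of $k$ distributions has a robust improvement, it has one with at most $\max\{3,k+1\}$ tiers. For every $k$, some family of $k$ distributions on $[1,2]$ has a robust improvement but none with fewer tiers.*

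There are $2k$ constraints, so one might expect to need $2k+1$ tiers. The count is lower because sorting creates slack in every state. The capacity and budget constraints of a state can then be replaced by a single equation.

In the running example, three lines serve two offices whenever any menu does. A third office can make a fourth line necessary. This happens because *both* waiting times and fees are posted. Kang and Dworczak's proof supplies three qualities that work for any finite family if prices can be reset in each state.

Our third result concerns a designer who knows two moments. Fix $I$ and an interior mean $\mu$. Let $N(\sigma)$ be the fewest tiers in a robust improvement for the family of all type distributions with mean $\mu$ and variance $\sigma^2$.

**Theorem 3.** *For every $\sigma>0$ for which this family is nonempty,*
$$N(\sigma)\le\frac{4\pi\mu}{\sigma}+5\log\Big(1+\frac{\bar r^2}{\sigma^2}\Big)+2 .$$
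*The leading term is sharp:*
$$\lim_{\sigma\downarrow0}\frac{\sigma}{\mu}N(\sigma)=4\pi .$$

Thus the menu must grow as agents become more alike. The menu that we construct needs only a lower bound on the variance. Its tiers are narrowest near the mean, where they have width about $(\sigma^2+(r-\mu)^2)/(4\mu)$. Integrating the reciprocal of this width gives $4\pi\mu/\sigma$.

### 3.2 Proofs of Main Results

We build schedules from two elementary trades, each with an interior threshold:

- An *upgrade at $t$* is $(x,p)=(1,t)\,\mathbf 1\{r\ge t\}$. Its gain is $(r-t)_+$.
- A *downgrade at $s$* is $(x,p)=-(1,s)\,\mathbf 1\{r<s\}$. Its gain is $(s-r)_+$.

A *portfolio* is a positive combination of finitely many trades. It is a schedule with $u\ge0$, and it has one more tier than it has distinct thresholds. It is *ordered* if no downgrade threshold exceeds an upgrade threshold.

**Lemma 2.**

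*(a) Suppose that a schedule has $u\ge0$ and $\sup_{\mathcal G}\mathbf E_G[x]\le0<\inf_{\mathcal G}\mathbf E_G[p]$. Then lowering all payments by a small constant makes it admissible.*

*(b) If $(x,p)$ is admissible, then $(x,p+\min u)$ is an ordered portfolio containing both kinds of trade. Its revenue is at least $\min u>0$ under every $G\in\mathcal G$.*

*Proof.* Part (a) is immediate. For (b), if $x\le0$ everywhere, then $p=rx-u<0$, contradicting (A). If $x\ge0$ everywhere, then (A) forces $x=0$, which is the previous case. So $x$ takes both signs, and $u$ is minimized at a threshold $c$ with $x(c-)\le0\le x(c)$.

Write $\min\{x,0\}$ as a combination of downgrades at thresholds at most $c$. Write $\max\{x,0\}$ as a combination of upgrades at thresholds at least $c$. The resulting portfolio has quality rule $x$ and zero gain at $c$, so its payment is $p+\min u$. ∎

For a finite family, adding a little weight to one downgrade in part (b) gives an ordered portfolio with
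$$\mathbf E_G[x]<0<\mathbf E_G[p]\qquad\text{for all }G\in\mathcal G. \tag{1}$$

**Proof of Theorem 1.** *(1) implies (3).* Under (D), every trade satisfies $\mathbf E_G[p]-\lambda\mathbf E_H[x]\le0$. Hence so does every portfolio. By Lemma 2(b), no family containing $G$ and $H$ has an admissible schedule.

*(3) implies (2).* For interior $s<t$, let $\rho_G(s,t)=[1-G(t)]/G(s)$. Combine one upgrade at $t$ with $w$ downgrades at $s$. Then
$$\mathbf E_G[x]=G(s)(\rho_G-w),\qquad \mathbf E_G[p]=G(s)(t\rho_G-sw).$$
Some $w$ therefore meets the conditions of Lemma 2(a) for $\{G,H\}$ if
$$\left|\log\frac{\rho_H(s,t)}{\rho_G(s,t)}\right|<\log\frac ts. \tag{T}$$

Suppose that (T) fails for all interior $s<t$. The set of these pairs is connected, and $\log(\rho_H/\rho_G)$ never vanishes on it, so its sign is constant. Exchanging $G$ and $H$ if necessary, we have $\rho_H/\rho_G\ge t/s$ throughout. Equivalently,
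$$a(s):=\frac{sG(s)}{H(s)}\ \ge\ \frac{t[1-G(t)]}{1-H(t)}=:b(t)\qquad\text{for }s<t.$$
By continuity this also holds at $s=t$, where it gives $G\ge H$. Hence $a(s)\ge s>t\ge b(t)$ when $s>t$. So $\inf a\ge\sup b$, and (D) holds with $\lambda=\sup b$.

*(2) implies (1).* For $(G,H,\beta)\in\mathcal G\times\mathcal G\times[0,1]$, inequality (1) for the pair $\{G,H\}$ provides a portfolio with
$$\Phi(G,H,\beta):=\beta\,\mathbf E_G[p]-(1-\beta)\,\mathbf E_H[x]>0.$$
For a fixed portfolio, $\Phi$ is continuous because the members of $\mathcal G$ have no atoms. By compactness, there are finitely many portfolios, with associated functions $\Phi_1,\dots,\Phi_J$, such that $\max_j\Phi_j>0$ everywhere.

The range of $(\Phi_1,\dots,\Phi_J)$ is compact. It is convex because each $\Phi_j$ is linear in the pair of measures $(\beta G,(1-\beta)H)$, and these pairs form a convex set. It also misses the nonpositive orthant. Separation gives weights $\omega_j\ge0$ and $\delta>0$ with $\sum_j\omega_j\Phi_j\ge\delta$ everywhere.

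Taking $\beta=1$ and $\beta=0$ shows that the portfolio with these weights has $\mathbf E_G[p]\ge\delta$ and $\mathbf E_G[x]\le-\delta$ for all $G\in\mathcal G$. Lemma 2(a) completes the proof. ∎

The first two steps use neither convexity nor compactness. They give the following test, which extends the condition in Kang and Dworczak's Corollary 2 to two states.

**Corollary 2.** *A pair $\{G,H\}$ has a robust improvement if and only if (T) holds for some interior $s<t$.*

**Proof of Corollary 1.** Passing to the convex hull does not affect the hypothesis. Suppose that (D) holds. Evaluating it at the endpoints gives $\lambda\in I$, and its two inequalities combine to
$$\lambda H(t)\le tG(t)-(t-\lambda)_+.$$
Integrating over $I$ yields
$$\mathbf E_H[r]\ge\frac{\mathbf E_G[r^2]+\lambda^2}{2\lambda}\ge\sqrt{\mathbf E_G[r^2]},$$
contrary to the hypothesis. Now apply Theorem 1. ∎

**Proof of Theorem 2.** We prove the upper bound here and sharpness in Appendix A.2.

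Let $\mathcal G=\{G_1,\dots,G_k\}$, write $\mathbf E_i$ for expectation under $G_i$, and take an ordered portfolio satisfying (1). If it has a downgrade and an upgrade at the same threshold, move that downgrade slightly to the left. This preserves (1). Its set of trades is now *separated*: each downgrade threshold is strictly below each upgrade threshold.

Using this portfolio, fix $\theta_i=-\mathbf E_i[p]/\mathbf E_i[x]>0$. To any trade $\gamma=(x_\gamma,p_\gamma)$, assign the vector
$$v(\gamma)=\big(\mathbf E_i[p_\gamma+\theta_ix_\gamma]\big)_{i=1}^k\in\mathbb R^k .$$
Call a set of trades *balanced* if the convex hull of its vectors contains $0$. The trades in our portfolio form a separated, balanced set.

*Every separated, balanced set yields a robust improvement.* Take a portfolio $(x,p)$ drawn from the set with $\mathbf E_i[p+\theta_ix]=0$ for all $i$. Upgrades have positive vectors and downgrades have negative ones, so both kinds appear. Choose $c$ strictly between the downgrade and upgrade thresholds. Then $p-cx$ is nonnegative, and it is positive near the endpoints of $I$. Hence
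$$0<\mathbf E_i[p-cx]=-(\theta_i+c)\,\mathbf E_i[x].$$
It follows that $\mathbf E_i[x]<0<\mathbf E_i[p]$, and Lemma 2(a) applies.

Now let $S$ be a separated, balanced set of minimum size. By Carathéodory's theorem, $|S|\le k+1$. This settles $k=1$.

Suppose that $k\ge2$ and $|S|=k+1$. Two trades in $S$ are of the same kind, with thresholds $t_0\ne t_1$. For $\tau$ in the closed interval between $t_0$ and $t_1$, let $S(\tau)$ be obtained by moving the first trade to $\tau$. Each $S(\tau)$ is separated. Let $T$ be the set of $\tau$ for which $S(\tau)$ is balanced.

The set $T$ is closed and contains $t_0$. It excludes $t_1$, because $S(t_1)$ has only $k$ elements. At any $\tau\in T$, minimality implies that no $k$ of the vectors have $0$ in their convex hull. The $k+1$ vectors therefore span a full-dimensional simplex with $0$ in its interior, and this persists for nearby $\tau$. So $T$ is also relatively open, contradicting the connectedness of the interval.

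Thus $|S|\le k$, which gives at most $k+1$ tiers. ∎

**Proof of Theorem 3.** We prove the upper bound here and the matching lower bound in Appendix A.3. Fix $\tau\in(0,\sigma)$ and define
$$f(r)=\frac{\tau^2+(r-\mu)^2}{4\max\{r,\mu\}}.$$
Starting at $\mu$ and moving outward in both directions, cut $I$ into cells $J$ with $|J|=\min_Jf$. The two outermost cells may be shorter.

Let $e(r)$ be the distance from $r$ to the left endpoint of its cell, so that $0\le e\le f$. Define a schedule with one tier per cell by
$$x(r)=r-\mu-e(r),\qquad u(r)=\int_\mu^rx(s)\,ds,\qquad p=rx-u.$$
Then $u\ge0$, and $\mathbf E_G[x]\le0$ whenever $G$ has mean $\mu$. Direct calculation gives
$$p(r)=\mu(r-\mu)+\frac{(r-\mu)^2}{2}-re(r)+\int_\mu^re(s)\,ds .$$
For $r\ge\mu$, the last two terms sum to at least $-rf(r)$. For $r<\mu$, they sum to at least $-rf(r)-(\mu-r)f(r)=-\mu f(r)$, since $f$ is decreasing below $\mu$. In both cases,
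$$p(r)\ge\mu(r-\mu)+\frac{(r-\mu)^2-\tau^2}{4}.$$
Revenue is therefore at least $(\sigma^2-\tau^2)/4>0$ under every distribution with mean $\mu$ and variance at least $\sigma^2$. Lemma 2(a) gives an admissible schedule.

It remains to count the cells. For a cell of full length, let $y=\min_Jf/\max_Jf$. Then
$$\int_J\frac{1+|f'|}{f}\,dr\ge y+\log\frac1y\ge1 .$$
With $\Lambda=\log(1+\bar r^2/\tau^2)$, we have
$$\int_I\frac{dr}{f}=\int_I\frac{4[\mu+(r-\mu)_+]}{\tau^2+(r-\mu)^2}\,dr\le\frac{4\pi\mu}{\tau}+2\Lambda,\qquad \int_I\frac{|f'|}{f}\,dr\le2\Lambda+\log\frac{\bar r}{\mu}.$$
Since $\tau^2<\sigma^2\le\mu\bar r$, we also have $\log(\bar r/\mu)\le\Lambda$. There are thus at most $4\pi\mu/\tau+5\Lambda+2$ cells. Let $\tau\uparrow\sigma$. ∎

## 4 Applications

### 4.1 One Schedule for Two Offices

Return to the running example with $I=[1,2]$. Suppose that the two offices have densities $1\pm\alpha(2r-3)$, where $0<\alpha<1$.

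**Proposition 1.** *If $\alpha<3-2\sqrt2$, there is a three-tier robust improvement. Otherwise there is none with any finite number of tiers.*

*Proof.* Let $\varphi(y)=\log\frac{1+\alpha y}{1-\alpha y}$. Condition (T) reads
$$\psi(s,t):=\varphi(t-1)+\varphi(2-s)-\log(t/s)<0 .$$
We have $\psi(1,2)<0$ exactly when $\alpha<3-2\sqrt2$, and then (T) holds for nearby interior points.

At $\alpha=3-2\sqrt2$, we have $\varphi'<1/2$ on $[0,1]$. So $\psi$ is increasing in $s$ and decreasing in $t$, and $\psi\ge\psi(1,2)=0$. Finally, $\psi$ is nondecreasing in $\alpha$. Apply Corollary 2. ∎

The mean values of time are $3/2\pm\alpha/6$. In this example, a gap of four percent between the offices already rules out a common schedule, although each office has a three-tier improvement of its own.

### 4.2 Public Provision With Survey Data

Suppose that a housing authority surveys willingness to pay for space before posting sizes and rents. Which statistics should it collect?

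Two quantiles are enough for three tiers. If $G(s)$ and $G(t)$ are known at interior points $s<t$, then so is $\rho_G(s,t)$. The portfolio in the proof of Theorem 1, with $w=\rho_G(s,t)$, then works for every distribution consistent with the data.

Moments are much less useful. Fix an integer $m\ge2$ and a random variable $Z$ with mean $0$, variance $1$, and a positive density on its support $[-K,K]$. Let $\mathcal G_m(\sigma)$ contain all type distributions whose first $m$ moments equal those of $\mu+\sigma Z$. Let $N_m(\sigma)$ be the fewest tiers in a robust improvement for this family.

**Proposition 2.** *For every fixed $m$ and $Z$,*
$$0<\liminf_{\sigma\downarrow0}\frac\sigma\mu N_m(\sigma)\le\limsup_{\sigma\downarrow0}\frac\sigma\mu N_m(\sigma)\le4\pi .$$

The upper bound follows from Theorem 3, and the lower bound is proved in Appendix A.3. Learning skewness, kurtosis, or any fixed number of further moments can therefore lower the asymptotic count by at most a constant factor.

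## 5 Concluding Remarks

The number of tiers needed to make everyone better off depends on what the designer knows when the menu is posted. It is three with two known quantiles, at most $\max\{3,k+1\}$ with $k$ scenarios that admit an improvement, and asymptotically $4\pi\mu/\sigma$ with a known mean and a small known variance. For compact convex families, three-tier menus still decide whether any improvement exists.

Our results concern the existence of a strict improvement and do not address its size. They hold the mass of agents and the technology fixed across states. They also do not cover Kang and Dworczak's insurance application, in which the cost of quality depends on the recipient and smoothness fails.

## A Omitted Proofs

### A.1 Proof of Lemma 1

A deliverable distribution has mean at most $Q_0$, so every robust improvement gives an admissible schedule.

Conversely, take an admissible schedule. Subtracting a small constant from $x$ preserves incentives and keeps $u>0$. After doing so and rescaling $(x,p)$, we may assume that $|x|\le1$ and that, for some $\eta>0$, $\mathbf E_G[x]\le-\eta$ for all $G\in\mathcal G$.

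By Axiom 2, choose $F\in\mathcal F$ with
$$a:=\mathbf E_F[(Q-Q_0)_+]>0,\qquad Q_0-\mathbf E_F[Q]\le\eta a/3 .$$
Set $\varepsilon=a/3$ and offer the menu $(Q_0+\varepsilon x,\varepsilon p)$. Its qualities lie in $[0,1]$, because $a\le1-Q_0$ and $a\le\mathbf E_F[(Q_0-Q)_+]\le Q_0$. Every type gains and revenue is nonnegative. It remains to check deliverability.

Fix $G\in\mathcal G$. Mean quality is at most $Q_0-\varepsilon\eta\le\mathbf E_F[Q]\le Q_0$. So for some $\beta\in[0,1]$, the variable $Q_0+\varepsilon[(1-\beta)x+\beta]$ has mean $\mathbf E_F[Q]$. Its distribution $F'$ dominates that of the chosen qualities and is supported in $[Q_0-\varepsilon,Q_0+\varepsilon]$. For $y$ in this interval,
$$\mathbf E_{F'}[(Q-y)_+]\le2\varepsilon=a-\varepsilon\le\mathbf E_F[(Q-y)_+].$$
The inequality between the outer terms holds trivially above the interval. It holds below the interval by equality of means and Jensen's inequality. Thus $F'$ is a mean-preserving contraction of $F$, and $F'\in\mathcal F$ by Axiom 1. ∎

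### A.2 Sharpness in Theorem 2

For $k\le2$, take $k$ distributions with the same mean. Corollary 1 gives a robust improvement, and three tiers are always necessary.

Let $k\ge3$. We start from a pair at which (D) holds with equality at $k$ interior thresholds. We then perturb it so that an improvement exists but must use a threshold near each of them.

**Step 1: A borderline pair.** Let $G$ be uniform on $[1,2]$, let $\lambda=3/2$, and define
$$H^\circ(t)=\frac{tG(t)-(t-\lambda)_+}{\lambda}.$$
This function rises from $0$ to $1$, with slope in $[2/3,4/3]$ and a concave kink at $\lambda$. Choose $1<z_1<\lambda<z_2<\dots<z_k<2$.

Round off the kink from below, within a small neighborhood of $\lambda$ that contains no $z_j$. Then subtract a small positive multiple of $(t-1)(2-t)\prod_j(t-z_j)^2$. The result is a distribution $H$ with a positive continuous density. The gap $\Delta=H^\circ-H$ is nonnegative, vanishes exactly at $1,z_1,\dots,z_k,2$, and satisfies $\Delta'(1)>0>\Delta'(2)$.

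Define the linear functional $L(x,p)=\mathbf E_G[p]-\lambda\mathbf E_H[x]$. Then
$$L(\text{downgrade at }s)=-\lambda\Delta(s)-(s-\lambda)_+,\qquad L(\text{upgrade at }t)=-\lambda\Delta(t)-(\lambda-t)_+ .$$
So $L\le0$ on all trades, with equality only for the downgrade at $z_1$ and the upgrades at $z_2,\dots,z_k$.

Choose disjoint open intervals $U_j\ni z_j$ with closures in $(1,2)$. Choose smooth functions $\phi_j:[1,2]\to[0,1]$, supported in $U_j$ and equal to $1$ on an open interval $V_j\ni z_j$. Call a trade *regular* if it is a downgrade in $V_1$ or an upgrade in some $V_j$ with $j\ge2$. Call it *stray* otherwise.

Define the *size* of a trade as $\mathbf E_H|x|\le1$. For each kind of trade, the ratio of $-L$ to size is continuous in the threshold and has positive limits at both endpoints. Hence there is $\kappa>0$ such that
$$L\le-\kappa\cdot\text{size}\qquad\text{for every stray trade.} \tag{2}$$

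**Step 2: The family.** Let $\bar\phi$ be the average of $\phi_2,\dots,\phi_k$. Fix $\delta>0$ small enough that
$$H_j=H-\delta(\phi_j-\bar\phi),\qquad j=2,\dots,k,$$
all have positive densities. Their average is $H$. For $\eta\in(0,1/2)$, let $G_\eta=(1-\eta)G+\eta H$. Our family is $\{G_\eta,H_2,\dots,H_k\}$.

For any schedule, put $y_j=\int\phi_j\,dx$, and let $\bar y$ be the average of $y_2,\dots,y_k$. Integration by parts gives
$$\mathbf E_{H_j}[x]=\mathbf E_H[x]+\delta(y_j-\bar y). \tag{3}$$

**Step 3: An improvement exists.** Take one upgrade at each of $z_2,\dots,z_k$. Add a downgrade at $z_1$, weighted so that $\mathbf E_H[x]=0$. Since $L=0$, we get $\mathbf E_G[p]=0$. By (3), $\mathbf E_{H_j}[x]=0$ for every $j$.

The function $p-\lambda x$ is nonnegative and has positive expectation under every type distribution. Therefore $\mathbf E_G[x]<0$, $\mathbf E_H[p]>0$, and $\mathbf E_{H_j}[p]>0$. It follows that $\mathbf E_{G_\eta}[x]<0<\mathbf E_{G_\eta}[p]$, and Lemma 2(a) applies.

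**Step 4: Every improvement has $k$ thresholds when $\eta$ is small.** Take an admissible schedule and pass to its ordered portfolio by Lemma 2(b). Normalize it so that $\mathbf E_H|x|=1$. Because the portfolio is ordered, this is the total weighted size of its trades. Below, the constants in $O(\eta)$ do not depend on the portfolio.

Since $|p|\le2|x|$ and $\mathbf E_{G_\eta}[p]\ge0$, we have $\mathbf E_G[p]\ge-4\eta$. Averaging the constraints $\mathbf E_{H_j}[x]\le0$ gives $\mathbf E_H[x]\le0$. By (2),
$$-4\eta+\lambda\,\big|\mathbf E_H[x]\big|\le L(x,p)\le-\kappa\cdot(\text{weighted size of the stray trades}).$$
Both $\mathbf E_H[x]$ and the weighted size of the stray trades are therefore $O(\eta)$. Consequently, regular downgrades and regular upgrades each have weighted size $1/2+O(\eta)$. For small $\eta$, there is thus a threshold in $V_1$, and $\sum_{j\ge2}y_j\ge1/2-O(\eta)$.

The numbers $\mathbf E_{H_j}[x]$ are nonpositive and their average is $O(\eta)$, so each is $O(\eta)$. By (3), $y_j-\bar y=O(\eta)$. Hence every $y_j$ with $j\ge2$ is positive for small $\eta$. Each of $U_1,\dots,U_k$ then contains a threshold, and the schedule has at least $k+1$ tiers. ∎

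### A.3 Lower Bounds in Theorem 3 and Proposition 2

We treat both results together. Theorem 3 is the case $m=2$, with $Z$ uniform on $[-\sqrt3,\sqrt3]$.

Write all functions in the variable $z=(r-\mu)/\sigma$, and let $\varepsilon=\sigma/\mu$. Take $\sigma$ small enough that $[-K,K]$ lies in the interior of the rescaled type space. Call a polynomial $A$ *centered* if it has degree at most $m$ and $\mathbf E[A(Z)]=0$.

**Lemma 3.** *The family $\mathcal G_m(\sigma)$ is nonempty. If a step function $h$ satisfies $\mathbf E_G[h]\le0$ for all $G\in\mathcal G_m(\sigma)$, then some centered polynomial $A$ satisfies $h\le A$ at every continuity point of $h$.*

*Proof.* Let $C$ be the convex set of vectors $\nu(G)=(\mathbf E_G[z],\dots,\mathbf E_G[z^m])$ generated by type distributions. Its closure contains the moment vector of every probability measure on the type space, including the moment vector $\nu^*$ of $Z$.

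If $\nu^*$ were a boundary point, a supporting hyperplane would give a nonzero centered polynomial that is nonnegative on $[-K,K]$. This is impossible. So $\nu^*$ is interior to the closure of $C$, and hence, by convexity, to $C$ itself.

The function $\nu\mapsto\sup\{\mathbf E_G[h]:\nu(G)=\nu\}$ is bounded and concave on $C$, and it is nonpositive at $\nu^*$. A supergradient $\xi$ at $\nu^*$ gives $\mathbf E_G[h]\le\xi\cdot(\nu(G)-\nu^*)$ for every type distribution $G$. Let $G$ converge to a point mass at a continuity point $z$. This gives the claim with $A(z)=\xi\cdot\big((z,\dots,z^m)-\nu^*\big)$. ∎

Take any sequence $\sigma\downarrow0$ and, for each $\sigma$, an admissible schedule with $n=N_m(\sigma)$ tiers. We suppress the dependence on $\sigma$.

**Step 1: A bound on each jump.** Let $V(z)=\int_0^zy\,dx(y)\ge0$. Payments satisfy
$$p(z)=p(0)+\mu[x(z)-x(0)]+\sigma V(z).$$
The mean type strictly gains, so $p(0)<\mu x(0)$. Hence $p/\mu<x+\varepsilon V$.

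Apply Lemma 3 to $x$ and to $-p/\mu$. This gives centered polynomials $A$ and $B$ with $x\le A$ and $B\le p/\mu$ away from thresholds. Put $D=(A-B)/\varepsilon$, which is centered, and $S=D+V$. Away from thresholds,
$$0\le A-x<\varepsilon S. \tag{4}$$
Taking one-sided limits, the weak form of (4) holds at all interior points. Moreover, the jump $w_j$ of $x$ at a threshold $z_j$ satisfies
$$w_j\le A(z_j)-x(z_j-)\le\varepsilon S(z_j-). \tag{5}$$

**Step 2: Compactness.** If $x$ were constant on $[-K,K]$, then $V$ would vanish there. By (4), the centered polynomial $D$ would be positive almost everywhere on $[-K,K]$, which is impossible. We may therefore scale the schedule, together with $A$ and $B$, so that $x(K)-x(-K)=2K$.

On $[-K,K]$ we then have $V\le2K^2$, so $D\ge-2K^2$. As $D$ is centered, $\mathbf E|D(Z)|\le4K^2$. This expectation is a norm on polynomials of degree at most $m$, so the coefficients of $D$ are bounded along the sequence.

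By (4), $A-x=O(\varepsilon)$ on $[-K,K]$. So the centered polynomial $A$ has bounded oscillation there, and its coefficients are bounded too. The same is then true of $x(0)$.

Now fix any $M>0$. For small $\sigma$ and $|z|\le M$,
$$V(z)\le M|x(z)-x(0)|\le M\big(|A(z)|+|x(0)|+\varepsilon|D(z)|+\varepsilon V(z)\big).$$
Once $\varepsilon M\le1/2$, this bounds $V$ on $[-M,M]$. Hence $A-x\to0$ uniformly on compact sets.

Pass to a subsequence along which $A\to A_\infty$ and $D\to D_\infty$. Then $x\to A_\infty$ uniformly on compact sets. The centered polynomial $A_\infty$ is therefore nondecreasing on all of $\mathbb R$, and $A_\infty(K)-A_\infty(-K)=2K$. Since $V(z)=zx(z)-\int_0^zx(y)\,dy$, we also have, uniformly on compact sets,
$$S(z)\to S_\infty(z):=D_\infty(z)+\int_0^zyA_\infty'(y)\,dy\ \ge0 .$$

**Step 3: Counting.** Fix $M,\delta>0$. Far enough along the subsequence, (5) gives $w_j\le\varepsilon[S_\infty(z_j)+\delta]$ at every threshold in $(-M,M]$. Therefore
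$$\varepsilon n\ \ge\sum_{z_j\in(-M,M]}\frac{w_j}{S_\infty(z_j)+\delta}\ \longrightarrow\ \int_{-M}^M\frac{A_\infty'(z)}{S_\infty(z)+\delta}\,dz .$$
The limit is positive because $A_\infty$ is nondecreasing and nonconstant. Every sequence $\sigma\downarrow0$ thus has a subsequence along which $\varepsilon n$ is bounded away from zero. This proves Proposition 2.

**Step 4: The constant.** Let $m=2$. A polynomial of degree at most two that is nondecreasing on $\mathbb R$ is affine. Centering and our normalization then give $A_\infty(z)=z$.

Thus $S_\infty(z)=D_\infty(z)+z^2/2$ is a nonnegative polynomial $az^2+bz+c$ with
$$a+c=\mathbf E[S_\infty(Z)]=\tfrac12 .$$
Let $M\to\infty$ and $\delta\downarrow0$ in Step 3. By monotone convergence,
$$\liminf\varepsilon n\ \ge\int_{\mathbb R}\frac{dz}{az^2+bz+c}=\frac{2\pi}{\sqrt{4ac-b^2}}\ \ge\ \frac{2\pi}{a+c}=4\pi,$$
where the integral is infinite if $4ac=b^2$. Since the original sequence was arbitrary, $\liminf_{\sigma\downarrow0}\sigma N(\sigma)/\mu\ge4\pi$. Together with the upper bound in Section 3.2, this proves Theorem 3. ∎
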